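# Near-Linear-Time Approximate Partition of QoS Requirements for Many-to-Many Connections

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Each of the $n$ links of a multicast tree offers integer delay guarantees, at an integer cost that is an arbitrary non-increasing function of the delay. The task is to choose the cheapest guarantees that keep the delay between every two nodes at most $D$. Lorenz, Orda and Raz showed how to obey this bound strictly, at no more than $1+\epsilon$ times the optimal cost, in $O(n^3/\epsilon^2+n\log^2D)$ time.

We obtain the same guarantee deterministically in $\tilde O(n/\epsilon^2)$ time, for trees of any shape. Here $\tilde O$ hides powers of $\log(nD/\epsilon)$, and a link cost is evaluated in unit time. If every link has at most $q$ service levels, the time is $\tilde O(n\sqrt q/\epsilon^{3/2})$. For general costs, any deterministic algorithm of exponent $\rho$ for integer $(\min,+)$-convolution gives time $\tilde O(n/\epsilon^{(4+\rho)/3})$, which is subquadratic in $1/\epsilon$ whenever $\rho<2$. The bounds for general costs also hold for one-to-many connections and for two-terminal series-parallel networks.

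## I. Introduction

Suppose that the stations of a long railway line share a control session, in which a message from any station must reach any other within 100 msec. The traffic runs on a fixed tree: a backbone of many hops, with an access network at each stop. Every link can be leased with several delay guarantees, and tighter guarantees cost more. The operator wants the cheapest set of leases that meets the bound.

This is the many-to-many QoS partition problem of Lorenz, Orda and Raz [1]. It is NP-hard. Their main result [1, Theorem 3] finds a feasible partition within a factor $1+\epsilon$ of the optimal cost in $O(n((n/\epsilon)^2+\log^2D))$ time. We know of no faster published algorithm for this problem.

Paths and one-to-many trees have received more attention. Convex costs were treated in [2], discrete costs in [3], and general costs in [4]. Orda and Sprintson [5] used divide and conquer to reduce the dependence on the network size. On a path the problem is minimum-cost multiple-choice knapsack. There, merging cost tables in a balanced order, as in [7], takes $\tilde O(1/\epsilon^2)$ time per link after reading the input [6, Theorem 13]. Approximation schemes for series-parallel networks appear in [10].

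The obstacle on a general tree is its height. A scheme that rounds a table after every merge accumulates one error per level (see, e.g., [8]), and side branches prevent a backbone from being merged like a path. The same difficulty arises in multiperiod knapsack, where the bounds of [9] are at least quadratic in the number of periods.

This paper removes the dependence on the height and reduces the time in [1] from cubic to nearly linear in $n$. The bound is $\tilde O(n/\epsilon^{(4+\rho)/3})$, where $\rho$ is an exponent for deterministic integer $(\min,+)$-convolution. The trivial value $\rho=2$ gives a self-contained $\tilde O(n/\epsilon^2)$ algorithm. Subquadratic convolution algorithms have recently appeared, and their exponents transfer to 0-1 knapsack [11]. The value $\rho=1.834$ reported in the preprint [12, Lemma 3.9] would make our exponent smaller than $1.945$; only this numerical remark depends on [12]. For links with at most $q$ service levels we obtain $\tilde O(n\sqrt q/\epsilon^{3/2})$ without fast convolution. All these bounds hide powers of $\log(nD/\epsilon)$.

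The algorithm processes a backbone in passes, each of which halves an additive error in the delay. Two observations make a pass fast. First, only delays close to a step of the previous pass's tables need attention. Second, a run of cheap links can be treated as one link, with its side branches priced against fixed default delays. A good solution therefore encounters only $\tilde O(1/\epsilon)$ roundings, however long the backbone is.

Several tools are borrowed. Cost scaling and the center of a partition come from [1], where the center serves a special family of convex costs. Heavy paths are from [13], and were used to approximate a tree dynamic program in [14]. Separating cheap from expensive choices goes back to [15], and convolution with a convex function by monotone search is standard [7], [16]. Lemma 1 uses the floating-variable method of [17]. The passes are a form of scaling [18]. Unbiased rounding of delays was used for QoS routing in [19]; we use it deterministically, through a pessimistic estimator [20].

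Section II fixes the notation. Section III solves the problem on a single backbone, and Section IV derives the result for trees. Section V treats discrete costs and series-parallel networks, and Section VI lists what remains open.

## II. Preliminaries

### A. Terminology

We are given a tree $\boldsymbol T$ with $n$ links, an integer $D\ge1$, and $0<\epsilon\le1$. Link $l$ has a non-increasing cost function $c_l:\{0,\dots,D\}\to\{0,1,2,\dots\}\cup\{\infty\}$. Evaluating $c_l$ and doing arithmetic on costs take unit time.

A *partition* assigns a delay $d_l$ to each link, at cost $\sum_lc_l(d_l)$. It is *$D$-wide* if every path has total delay at most $D$. As in [1], $\boldsymbol T^{uv}$ consists of the link $(u,v)$ and everything beyond $v$. A partition on $\boldsymbol T^{uv}$ is *$s$-deep* if every path from $u$ has delay at most $s$. The least cost of such a partition is $f^{uv}(s)$.

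All cost functions and tables below are non-increasing functions from $\mathbb Z$ to $[0,\infty]$. Link costs are infinite at negative delays and constant beyond $D$. A *corner* of $f$ is an integer $t$ with $f(t)<f(t-1)$. A *staircase* is a function stored by its corners and their values. The staircase $\mathbf 0$ is zero for $s\ge0$ and infinite otherwise; an empty sum of staircases means $\mathbf 0$. We write
$$(f\oplus g)(s)=\min_x\{f(x)+g(s-x)\},$$
and $\lceil f\rceil_\omega$ denotes $f$ rounded up to multiples of $\omega$.

We assume that all degrees are at most three. This is achieved by splitting nodes with links of cost $\mathbf 0$, which at most doubles $n$.

Call $\rho\in[1,2]$ *admissible* if the $(\min,+)$-convolution of two sequences of $m$ integers of $w$ bits can be computed deterministically in $m^\rho(w+\log m)^{O(1)}$ time. The value $2$ is admissible. Fix an admissible $\rho$ and put $\tau=(4+\rho)/3$.

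### B. Problems Definition

*Problem WPQ [1]:* Find a $D$-wide partition on $\boldsymbol T$ of minimum cost.

*Problem DPQ [1]:* Find a $D$-deep partition on $\boldsymbol T=\boldsymbol T^{uv}$ of minimum cost.

A feasible partition is *$\epsilon$-cost optimal* if it costs at most $1+\epsilon$ times the optimum. We reduce both problems to the following one.

*Problem CPQ (Chain Partition of QoS):* The input consists of an accuracy $0<\gamma\le1/2$, a power of two $K$, and $k$ pairs $(g_i,c_i)$ of staircases. Each staircase is infinite at negative arguments, has $\tilde O(1/\gamma)$ corners, all in $[0,D]$, and has finite values that are integers of size $O(K)$. Approximate, wherever they are at most $K$, all the functions
$$F_k=\mathbf 0,\qquad F_{i-1}=g_i+(c_i\oplus F_i)\quad(1\le i\le k).$$

For this problem $\tilde O$ hides powers of $\log(kDK/\gamma)$. Think of $c_i$ as a backbone link and of $g_i$ as a branch attached just before it. An *allocation* $x=(x_{a+1},\dots,x_k)$ that starts at position $a$ with *slack* $s$ has slacks $s_a=s$ and $s_i=s_{i-1}-x_i$. Its cost is
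$$\mathrm{cost}_a(s,x)=\sum_{i>a}\bigl(g_i(s_{i-1})+c_i(x_i)\bigr)$$
if $s_k\ge0$, and infinite otherwise. Thus $F_a(s)=\min_x\mathrm{cost}_a(s,x)$. Larger slacks never make a branch more expensive. Hence a finite minimum is attained by an allocation in which each $x_i$ is a corner of $c_i$.

## III. Solution to Problem CPQ

### A. Foundations

Fix a cost target $U\in\{1,2,4,\dots,K\}$. We first approximate the values $F_a(s)\le U$ within an additive error $\gamma U$. Let $\Lambda=\lceil C\log_2(2kD/\gamma)\rceil$, let $Q$ be the least power of two with $Q\ge28\Lambda/\gamma$, and put
$$B=U/Q,\qquad M=10Q\Lambda,\qquad \eta=B/M.$$
The absolute constant $C$ is chosen so that $\Lambda\ge8\log_2(2kD)$ and $e^\Lambda\ge2QM$. Until Lemma 6 we use a finer unit of delay, moving every corner $t$ of the input to $Mt$.

For $0\le r<2Q$, *band $r$* of link $i$ consists of its corners $t$ with $rB\le c_i(t)<(r+1)B$. For a non-empty band, let $\varphi_{i,r}$ be the lower convex hull of the points $(t,c_i(t))$ of the band. It is infinite before the first of these corners and constant after the last, so it is convex and non-increasing.

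The *relaxed* link cost is $\bar c_i=\min_r\varphi_{i,r}$, and $\overline{\mathrm{cost}}_a$ denotes $\mathrm{cost}_a$ with $\bar c_i$ in place of $c_i$. The first lemma shows that relaxing all links together loses little.

*Lemma 1:* From an allocation $x$ of finite relaxed cost, one can find in $\tilde O(k)$ time an allocation $\hat x$ of corners with
$$\mathrm{cost}_a(s,\hat x)\le\overline{\mathrm{cost}}_a(s,x)+3\Lambda B.$$

*Proof:* For each $i$ take a hull that attains $\bar c_i(x_i)$. If $x_i$ is a vertex of this hull, or lies beyond its last vertex, let $\hat x_i$ be that vertex. Otherwise $x_i=t_i-z_i$ lies between consecutive vertices $t_i-\ell_i$ and $t_i$, and
$$\bar c_i(x_i)=c_i(t_i)+w_iz_i/\ell_i,\qquad 0<z_i<\ell_i,\quad 0<w_i<B.$$
Group these indices by $j=\lfloor\log_2\ell_i\rfloor$. There are at most $\Lambda$ groups, since $M\le\ell_i\le MD$. In each group we move every $z_i$ to $0$ or $\ell_i$, at extra cost at most $3B$, without decreasing any prefix sum of the $z_i$. Then no slack decreases, and the lemma follows.

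Call an index *open* if $0<z_i<\ell_i$. Scan the group in order. Whenever two scanned indices are open, increase the variable with the smaller ratio $w_i/\ell_i$ and decrease the other by the same amount, until one of them is no longer open. This does not raise the cost. At the end, raise the remaining open variable, if any, to its upper bound.

Just after a prefix has been scanned, its sum has the original value and at most one of its variables is open. Only that variable changes later. Hence every prefix sum has lost less than $2^{j+1}$.

Finally, raise the first two zero variables to their upper bounds, or all of them if there are fewer. A prefix containing two such variables regains at least $2^{j+1}$. In any other prefix, every variable is now at its upper bound. There were at most three raises, each costing less than $B$. ∎

*Lemma 2:* Let $f$ be finite, bounded and piecewise linear. Let $\varphi$ be convex and piecewise linear on a half-line $[x_0,\infty)$, and infinite to its left. If both have at most $N$ pieces, then $\varphi\oplus f$ can be evaluated at $N$ given integers, with minimizers, in $\tilde O(N)$ time.

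*Proof:* Let $u(s)$ be the largest minimizer of $f(u)+\varphi(s-u)$. For $s<s'$ and $u'<u=u(s)$, convexity gives
$$\varphi(s'-u')-\varphi(s'-u)\ge\varphi(s-u')-\varphi(s-u).$$
So $u'$ is no better than $u$ for $s'$, and $u(s')\ge u(s)$.

Solve the median query by examining each piece of $f$ in the current range of $u$. On one piece the objective is convex, so binary search minimizes it. Split the range at the minimizer and recurse on both halves of the queries. At each of the $O(\log N)$ depths the ranges share only endpoints, so $O(N)$ pieces are examined. ∎

Tables will be compressed by sampling and linear interpolation. Given a *scale* $b$, a positive multiple of $Q\Lambda$, define
$$\theta=b/\Lambda,\qquad P(z)=2Ue^{-z/\theta}.$$
We view $P(z)$ as a penalty for having only $z$ units of slack to spare. It is decreasing, and
$$P(z)\ge2U\ \text{ for } z\le0,\qquad P(b)\le\eta.\tag{1}$$

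Let $Z$ be a finite set of integers and $1\le\mu\le b$ an integer. Put $h=\lfloor\sqrt{\mu\theta}\rfloor$, so that $1\le h\le b$. The *samples* are the multiples of $h$ in $Z$. For any multiple $u$ of $h$, let $u'$ be the largest sample with $u'\le u$, and set
$$\tilde f(u)=\min\{2U,\ \lceil f(u')\rceil_\eta+\eta\}.$$
If there is no such sample, set $\tilde f(u)=2U$. Extend $\tilde f$ linearly between consecutive multiples of $h$, and define
$$\langle f\rangle_{Z,\mu}(s)=\tilde f(s-\mu).$$
This function is non-increasing, and its number of pieces is linear in the number of samples.

We say that $f$ *meets* $(t,W)$ if $f(s)\le W+P(s-t)$ for all $s\ge t$.

*Lemma 3:*

(a) If $\langle f\rangle_{Z,\mu}(s)+P(\sigma-s)\le V<2U$, then one scan of the samples finds a sample $u'$ with $f(u')+P(\sigma-u')\le V$.

(b) If $f$ meets $(t,W)$ and $Z$ contains all integers of $[t,t+2b]$, then $\langle f\rangle_{Z,\mu}$ meets $(t+2\mu,\,W+3\eta)$.

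*Proof:* Write $\langle f\rangle_{Z,\mu}(s)=\mathbb E\,\tilde f(u)$, where $u$ is distributed on two consecutive multiples of $h$ and has mean $s-\mu$. Hoeffding's lemma [21] states that a mean-zero variable $\xi$ confined to an interval of length $h$ satisfies $\mathbb E\,e^{\pm\xi/\theta}\le e^{h^2/(8\theta^2)}$. This is at most $e^{\mu/\theta}$. Taking $\xi=u-(s-\mu)$ gives
$$\mathbb E\,P(\sigma-u)\le P(\sigma-s),\qquad \mathbb E\,P(u-t)\le P(s-t-2\mu).\tag{2}$$

(a) By (2), one value of $u$ has $\tilde f(u)+P(\sigma-u)\le V$. Since $\tilde f(u)<2U$, its sample $u'\le u$ exists and satisfies $f(u')+P(\sigma-u')\le V-\eta$. It suffices to minimize this expression over the samples below $\sigma$, evaluating $P$ within $\eta/2$.

(b) We claim that $\tilde f(u)\le W+3\eta+P(u-t)$ for every multiple $u$ of $h$. For $u\le t$ this follows from (1). For $t<u\le t+2b$, the point $u$ is a sample, so $\tilde f(u)\le f(u)+2\eta$. For $u>t+2b$, use a sample in $[t+b,t+2b]$ to get $\tilde f(u)\le W+P(b)+2\eta\le W+3\eta$. Now take expectations and apply (2). ∎

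### B. The algorithm

A *$(b,E)$-family* is a sequence of staircases $\mathcal S_0,\dots,\mathcal S_k$ with values in $\{0,B,2B,\dots,2U\}$ and $\mathcal S_k=\min\{2U,\mathbf 0\}$, such that:

- **(F1)** If $\mathcal S_a(s)<2U$, we can trace an allocation $x$ with $\overline{\mathrm{cost}}_a(s,x)\le\mathcal S_a(s)$.
- **(F2)** If $F_a(s)\le U$, then $\mathcal S_a(s+9b)\le F_a(s)+E$.

Each $\mathcal S_a$ has at most $2Q$ corners. By (F1) it equals $2U$ at negative arguments.

Procedure REFINE (Fig. 1) turns a $(2b,E)$-family $\mathcal S'$ with $E<U$ into a $(b,E+24B)$-family $\mathcal S$. It handles cheap choices in blocks and expensive choices one link at a time.

Every link $i$ whose band $0$ is non-empty gets a *default delay* $y_i$, a corner of band $0$ that minimizes $c_i(t)+Bt/b$. A *block* is a dyadic interval $I=(a,a']=(j2^\nu,(j+1)2^\nu]\subseteq(0,k]$ all of whose links have default delays. Define
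$$G_I(s)=\sum_{i\in I}g_i(s-y_{a+1}-\dots-y_{i-1}),$$
$$\Phi_I(\Delta)=\min\Bigl\{\sum_{i\in I}\varphi_{i,0}(x_i)\ :\ x_i\le y_i\text{ for all }i\in I,\ \ \sum_{i\in I}x_i\le\Delta\Bigr\}.$$
If $x_i\le y_i$ throughout $I$, then $G_I(s)$ bounds the cost of the branches of $I$ when the entering slack is $s$. The function $\Phi_I$ is convex and piecewise linear. It is built by starting from $x=y$ and shortening the links along their hull edges, in increasing order of cost per unit of delay. This also gives an integer minimizer for every feasible integer $\Delta$.

For $\kappa=1,2,4,\dots,Q$, *class $\kappa$* of link $i$ is the union of its bands $r\in[\kappa,2\kappa)$. Let $c_i^\kappa$ be the staircase formed by the corners of this class, and let $\bar c_i^\kappa=\min_{\kappa\le r<2\kappa}\varphi_{i,r}$. Both are at least $\bar c_i$. Put $\kappa_0=Q^{(2\rho-1)/3}$.

> **REFINE**$(\mathcal S',b)$: for $a=k,k-1,\dots,0$, with $i=a+1$, do the following. For $a=k$ skip Lines 3–5, and replace Line 7 by $\mathcal S_k\leftarrow\mathcal S'_k$.
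>
> 1. $Z_a\leftarrow$ the integers within distance $18b$ of a corner of $\mathcal S'_a$.
> 2. Start a list of candidates with $\mathcal S'_a$.
> 3. For each block $I=(a,a']$, add $G_I+(\Phi_I\oplus\mathcal T_{a'})$.
> 4. For each non-empty class $\kappa\le\kappa_0$ of link $i$, with $\mu=\kappa b/Q$, add $g_i+\bigl\langle\,\bar c_i^\kappa\oplus\langle\mathcal T_i\rangle_{Z_i,\mu}\bigr\rangle_{Z_a,\mu}$.
> 5. For each non-empty class $\kappa>\kappa_0$ of link $i$, with $\omega=\kappa B/Q$, add $g_i+(\lceil c_i^\kappa\rceil_\omega\oplus\lceil\mathcal T_i\rceil_\omega)$.
> 6. $\mathcal T_a\leftarrow\langle\text{minimum of the candidates}\rangle_{Z_a,\,b/(Q\Lambda)}$.
> 7. $\mathcal S_a(s)\leftarrow\min\{2U,\ \lceil\mathcal T_a(s-b)\rceil_B+B\}$.

Fig. 1. Procedure REFINE. A function inside $\langle\cdot\rangle$ is evaluated only at the samples.

*Lemma 4:* The output of REFINE satisfies (F1).

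*Proof:* We prove the following by downward induction on $a$. Given $s,\sigma$ with
$$\mathcal T_a(s)+P(\sigma-s)\le V<2U,\tag{3}$$
we can trace an allocation with $\overline{\mathrm{cost}}_a(\sigma,x)\le V$. Here $\sigma$ is the true slack and $s$ is the point at which the table is read.

By Lemma 3(a), after changing $s$ we may assume that (3) holds with one of the candidates in place of $\mathcal T_a$. By (1), $\sigma>s$. There are four cases.

*Line 2.* Apply (F1) to $\mathcal S'_a(s)$. The resulting allocation costs no more at slack $\sigma$. This case covers $a=k$.

*Line 3.* Take $\Delta$ attaining the convolution, and allocate the links of $I$ as in $\Phi_I(\Delta)$. The branches of $I$ cost at most $G_I(\sigma)\le G_I(s)$, and at least $\sigma-\Delta$ slack remains. Apply the induction hypothesis at $a'$ to $s-\Delta$, $\sigma-\Delta$ and $V-G_I(s)-\Phi_I(\Delta)$.

*Line 4.* Subtract $g_i(s)\ge g_i(\sigma)$ from $V$. Lemma 3(a) removes the outer sampling and gives a new $s$. Take $x_i$ attaining the convolution there. Subtract $\bar c_i^\kappa(x_i)\ge\bar c_i(x_i)$ from $V$, and subtract $x_i$ from both $s$ and $\sigma$. Lemma 3(a) now removes the inner sampling, which leaves (3) at position $i$.

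*Line 5.* Argue as for Line 4, without the samplings. Rounding has only increased the two functions.

Finally, if $\mathcal S_a(\sigma)<2U$, then (3) holds with $s=\sigma-b$ and $V=\mathcal S_a(\sigma)$, because $P(b)\le B$. ∎

*Lemma 5:* The output of REFINE satisfies (F2) with error $E+24B$.

*Proof:* Let $F_j(s)\le U$, and let $x$ be an optimal allocation of corners, with slacks $s_j=s,s_{j+1},\dots,s_k$. Its part after position $a$ costs $F_a(s_a)\le U$.

*Step 1: speeding up cheap links.* Call link $i$ *cheap* if $c_i(x_i)<B$. For a cheap link, the choice of $y_i$ gives
$$c_i(y_i)-c_i(x_i)\le(B/b)(x_i-y_i).\tag{4}$$
Put $x'_i=\min\{x_i,y_i\}$ for cheap links and $x'_i=x_i$ for the others. Let $s'_a\ge s_a$ be the slacks of $x'$, starting from $s'_j=s$.

Let $m\ge j$ be the first position with
$$\mathcal S'_m(s'_m)\le F_m(s_m)+E.$$
It exists, because position $k$ qualifies. For $j\le a<m$, property (F2) of $\mathcal S'$ gives
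$$\mathcal S'_a(s_a+18b)\le F_a(s_a)+E<\mathcal S'_a(s'_a).$$
Hence $s'_a<s_a+18b$, and $\mathcal S'_a$ has a corner in $(s'_a,s'_a+18b]$.

In particular, the links before link $m$ were shortened by less than $18b$ in total. By (4) this costs at most $18B$. Shortening link $m$ costs less than $B$. Therefore
$$\sum_{j<i\le m}\bigl(c_i(x'_i)-c_i(x_i)\bigr)\le19B.\tag{5}$$

Put $t_a=s'_a+b$ for $j\le a<m$. Let $t_m$ be the last corner of $\mathcal S'_m$ not exceeding $s'_m$; it exists because $\mathcal S'_m(s'_m)<2U$. For all $j\le a\le m$ we then have
$$t_a\le s'_a+b,\qquad [t_a,t_a+8b]\cap\mathbb Z\subseteq Z_a.\tag{6}$$

*Step 2: cutting $(j,m]$ into few parts.* Each link that is not cheap forms a part by itself. If its delay lies in class $\kappa_i$, it costs at least $\kappa_iB$. So, over these links,
$$\sum\kappa_i\le Q.\tag{7}$$

Divide the cheap links greedily, from left to right, into maximal runs of consecutive links with $\sum c_i(x_i)<B$. Every run but the last reaches cost $B$ together with the link following it. A link is counted in at most two such sums, so there are at most $2Q+1$ runs.

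Split each run into at most $2\log_2(2k)$ blocks, which are the remaining parts. The number of part boundaries, including $j$ and $m$, is at most $8Q\log_2(2k)\le Q\Lambda$.

By (4), a cheap link has $y_i-x_i\le(b/B)c_i(x_i)$. These differences therefore sum to less than $b$ over any subset of a run. As $t_a\ge s_a+b$, every block $I=(a,a']$ among the parts satisfies
$$G_I(t_a)\le\sum_{i\in I}g_i(s_{i-1}),\qquad \Phi_I(s'_a-s'_{a'})\le\sum_{i\in I}c_i(x'_i).\tag{8}$$
The second inequality holds because each $x'_i$ is a corner of band $0$ and is at most $y_i$.

*Step 3: following the tables from $m$ back to $j$.* If $f$ meets $(t,W)$, then it meets $(t',W)$ for every $t'\ge t$. Moreover, $\varphi\oplus f$ meets $(t+\Delta,W+\varphi(\Delta))$ for every $\Delta$, and $g+f$ meets $(t,W+g(t))$.

We maintain that the current function at boundary $a$ meets $(t_a+\delta,W)$. We begin with the candidate $\mathcal S'_m$, with $\delta=0$ and $W=F_m(s_m)+E$. At each boundary we pass from the candidate to $\mathcal T_a$ by Line 6. Across a part $(a,a']$ we use Line 3 if it is a block, and otherwise Line 4 or 5 for the class of $x_{a'}$.

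In the convolution we take $\Delta=s'_a-s'_{a'}$. By (6), $t_{a'}+\Delta\le t_a$, so the convolution and the addition of the branches leave $\delta$ unchanged. They add at most $\sum_{a<i\le a'}(g_i(s_{i-1})+c_i(x'_i))$ to $W$. For a block this is (8). For a single link it follows from $t_a\ge s_a$ and $\bar c_i^\kappa(x_i)\le c_i^\kappa(x_i)=c_i(x_i)$.

The roundings in Line 5 add at most $2\kappa_iB/Q$ per link to $W$. By (7) their total is at most $2B$.

By Lemma 3(b), each sampling adds $2\mu$ to $\delta$ and $3\eta$ to $W$. Line 6 contributes at most $2b$ to $\delta$ in total, and Line 4 at most $4b$ by (7). Thus $\delta\le6b$ throughout, and (6) supplies the hypothesis of Lemma 3(b) at every use. There are at most $3Q\Lambda$ samplings.

Together with (5) and $t_j\le s+b$, this shows that $\mathcal T_j$ meets
$$\bigl(s+7b,\ \ F_j(s)+E+21B+9Q\Lambda\eta\bigr).$$
Since $P(b)\le\eta$ and $10Q\Lambda\eta=B$, we get $\mathcal T_j(s+8b)\le F_j(s)+E+22B$. Line 7 gives $\mathcal S_j(s+9b)\le F_j(s)+E+24B$ for $j<k$. For $j=k$ the claim is immediate. ∎

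**Complexity** The set $Z_a$ is a union of at most $2Q$ intervals of length $36b$, and is stored as such. It contains $O(Q\sqrt{b\Lambda/\mu})$ samples for parameter $\mu$. This is $\tilde O(Q^{3/2})$ in Line 6 and $\tilde O(Q^{3/2}/\sqrt\kappa)$ in Line 4.

There are fewer than $2k$ blocks, of total length $\tilde O(k)$. All $G_I$ and $\Phi_I$ are therefore built by sorting in $\tilde O(kQ)$ time. By Lemma 2, Line 3 takes $\tilde O(kQ^{3/2})$ time overall.

Line 4 applies Lemma 2 once for each non-empty band $r$ of the classes concerned. Its time per link is
$$\tilde O\Bigl(\sum_{r}Q^{3/2}/\sqrt r\Bigr),\tag{9}$$
which is $\tilde O(Q^{3/2}\sqrt{\kappa_0})$ because $1\le r<2\kappa_0$.

In Line 5 only values below $2U$ matter. Represent each rounded function by its thresholds $\min\{s:f(s)\le j\omega\}$, $j=0,1,\dots$, writing a large integer for a missing threshold. The thresholds of the result are the $(\min,+)$-convolution of these two sequences, whose lengths are $O(Q)$ and $O(Q^2/\kappa)$. Cutting the longer one into pieces of length $Q$ gives time $\tilde O(Q^{1+\rho}/\kappa)$. Summed over the classes, this is $\tilde O(Q^{1+\rho}/\kappa_0)$ per link.

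Lines 6 and 7 take $\tilde O(Q^{3/2})$ further time per position. By the choice of $\kappa_0$, REFINE takes $\tilde O(kQ^\tau)$ time. Breakpoints are integers and sampled values are multiples of $\eta$, so all numbers have $O(\log(kDK/\gamma))$ bits.

To *trim* an integer-valued staircase, replace its values above $2K$ by $\infty$, and round the others up to the sequence $\alpha_0=0$, $\alpha_{j+1}=\lfloor(1+\gamma)(\alpha_j+1)\rfloor$. A retained value grows by a factor of at most $1+\gamma$, and $O(\gamma^{-1}\log(2K))$ corners remain. Lemma 6 collects the results of this section, in the original unit of delay.

*Lemma 6:* In $\tilde O(k/\gamma^\tau)$ time one can compute trimmed staircases $\hat F_0,\dots,\hat F_k$, with corners in $[0,D]$, such that for $0\le s\le D$:

(i) if $\hat F_a(s)<\infty$, an allocation of corners with $\mathrm{cost}_a(s,x)\le\hat F_a(s)$ can be traced within the same time bound;

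(ii) if $F_a(s)\le K$, then $\hat F_a(s)\le(1+\gamma)^3F_a(s)$.

*Proof:* Fix $U$ and start at scale $b=2^\Lambda Q\Lambda$. For $a<k$ and $s\ge(k+1)MD$, set
$$\mathcal S_a(s)=\min\Bigl\{2U,\ \Bigl\lceil\sum_{i>a}(\min g_i+\min c_i)\Bigr\rceil_B\Bigr\},$$
and for smaller $s$ set $\mathcal S_a(s)=2U$. Giving each link its last corner proves (F1). Since $9b\ge(k+1)MD$, this is a $(b,B)$-family.

Apply REFINE $\Lambda$ times, halving $b$ each time and keeping all tables. The error never exceeds $25\Lambda B<U$, and the last scale is $b=Q\Lambda$, for which $9b<M$. For $s$ in the original unit, define
$$F_a^U(s)=\lfloor\mathcal S_a(Ms+9b)+3\Lambda B\rfloor$$
if $\mathcal S_a(Ms+9b)<2U$, and $F_a^U(s)=\infty$ otherwise.

When this value is finite, (F1) and Lemma 1 give an allocation of corners whose cost at slack $Ms+9b$ is at most $F_a^U(s)$. The floor is harmless because costs are integers. All corners are multiples of $M>9b$, so the cost is the same at slack $Ms$. A trace visits each pair of a scale and a position at most once, and so fits within the construction time.

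By (F2), if $F_a(s)\le U$ then $F_a^U(s)\le F_a(s)+28\Lambda B\le F_a(s)+\gamma U$. Let $\hat F_a$ be the trimmed minimum of $F_a^U$ over $U=1,2,4,\dots,K$. If $1\le F_a(s)\le K$, some $U$ lies in $[F_a(s),2F_a(s))$, so the minimum is at most $(1+2\gamma)F_a(s)\le2K$. If $F_a(s)=0$, then $U=1$ gives the value $0$. Property (ii) follows from $(1+2\gamma)(1+\gamma)\le(1+\gamma)^3$. ∎

## IV. Approximate Solution

### A. Cost Scaling

This step follows [1, Section IV-B]. Let $c^*$ be the optimal cost, and let $L$ be the least number such that some feasible partition costs at most $L$ on every link. Then $L\le c^*\le nL$.

A proposed value is tested in $O(n\log(2D))$ time: give every link its least delay within that cost, and check feasibility. The candidates for $L$ form $n$ sorted lists of length $D+1$. Testing the median of the middle elements of the remaining lists, weighted by their lengths, discards at least a quarter of the candidates. Hence $L$ is found in $\tilde O(n)$ time. If $L=\infty$ there is no solution of finite cost, and if $L=0$ the test returns an optimal one.

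Otherwise replace each $c_l$ by $\lceil4nc_l/(\epsilon L)\rceil$. The new optimum is at most $4n^2/\epsilon+n$. Let $K$ be the least power of two that is at least twice this number. A partition within a factor $1+\epsilon/2$ of the new optimum has original cost at most
$$(1+\epsilon/2)(c^*+\epsilon L/4)\le(1+\epsilon)c^*.$$
From now on all costs, including $f^{uv}$, refer to the scaled instance.

Put $H=\lfloor\log_2n\rfloor+1$ and $\gamma=\epsilon/(40H)$, so that
$$(1+\gamma)^{10H}\le e^{\epsilon/4}\le1+\epsilon/2.\tag{10}$$
The trimmed version $\hat c_l$ of each link cost is found by binary searches, in $\tilde O(n/\epsilon)$ total time.

### B. Tables for All Sub-trees

*Lemma 7:* In $\tilde O(n/\epsilon^\tau)$ time one can compute trimmed staircases $\hat f^{uv}$, for both directions of every link, such that for $0\le s\le D$:

(i) if $\hat f^{uv}(s)<\infty$, an $s$-deep partition on $\boldsymbol T^{uv}$ of at most this cost can be traced within the same time bound;

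(ii) if $f^{uv}(s)\le K/2$, then $\hat f^{uv}(s)\le(1+\gamma)^{6H+1}f^{uv}(s)$.

*Proof:* Consider a directed path $v_0,\dots,v_m$. For $1\le i\le m$, let $g_i$ be the sum of $f^{v_iw}$ over the neighbors $w$ of $v_i$ off the path. The chain
$$(\mathbf 0,c_{v_0v_1}),\ (g_1,\mathbf 0),\ (\mathbf 0,c_{v_1v_2}),\ (g_2,\mathbf 0),\ \dots,\ (g_m,\mathbf 0)$$
has $F_{2i}=f^{v_iv_{i+1}}$ for $0\le i<m$. We *process* the path by applying Lemma 6 to this chain, with $\hat c_l$ and $\hat f^{v_iw}$ in place of the exact functions.

Root the tree at a leaf. At each node that has children, call the link to one child with the most descendants *heavy*, and any other child link *light*. The links decompose into paths, each of which starts with the root link or a light link and follows heavy links to a leaf. The *rank* of such a path is the number of light links between the root and its bottom end. Each light link at least halves the number of descendants, so ranks lie in $\{0,\dots,H-1\}$.

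First process the paths directed downward, in decreasing order of rank. Each needs only downward tables of higher rank. Then process them directed upward, in increasing order of rank. Each needs downward tables and at most one upward table, which has lower rank. This makes $2H$ rounds, each depending only on earlier ones. The chains have total length $4n$, which gives the time bound.

We show by induction that a table of round $j$ satisfies (ii) with exponent $3j+1$. If $f^{uv}(s)\le K/2$, then every link and branch in an optimal partition costs at most $K/2$. Replacing these costs by their estimates gives a chain cost of at most $(1+\gamma)^{3j-2}f^{uv}(s)$, which is at most $K$ by (10). Lemma 6(ii) contributes the remaining factor $(1+\gamma)^3$.

For (i), trace the chain and recurse into each branch with the slack it receives. Every link is assigned once, and any trace of a chain assigns the last link of its path. Hence each chain is traced at most once. ∎

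### C. Locating the Center

For a link $(u,v)$, define
$$A_{uv}(s)=\sum_w f^{uw}(\min\{s,\lfloor D/2\rfloor\}),$$
where $w$ ranges over the neighbors of $u$ other than $v$.

*Lemma 8:* The optimal cost of Problem WPQ is $\min_{(u,v)}(A_{uv}\oplus c_{uv}\oplus A_{vu})(D)$.

*Proof:* The expression for $(u,v)$ is the least cost of a partition with two properties. The two sides of the link have depths $s,s'\le D/2$, measured from $u$ and from $v$, and $s+d_{uv}+s'\le D$. Every such partition is $D$-wide.

Conversely, take a $D$-wide partition and a path of maximum delay $\Delta\le D$, with ends $x$ and $y$. We may assume that it has at least one link. Choose a link $(u,v)$ on it, with $u$ on the side of $x$, such that the delays from $x$ to $u$ and from $v$ to $y$ are both at most $\Delta/2$. No node on the side of $u$ is farther from $u$ than $x$ is, since its path to $y$ would have delay above $\Delta$. The same holds on the side of $v$. So this link has both properties. ∎

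For each link, form $\hat A_{uv}$ and $\hat A_{vu}$ from the tables of Lemma 7, and apply Lemma 6 to the chain
$$(\mathbf 0,\hat A_{uv}),\ (\mathbf 0,\hat c_{uv}),\ (\mathbf 0,\hat A_{vu}).$$
This takes $\tilde O(1/\epsilon^\tau)$ time per link. Select the link with the least $\hat F_0(D)$, trace its chain, and then trace the adjacent sub-trees, of which there are at most four. All corners of $\hat A_{uv}$ and $\hat A_{vu}$ are at most $D/2$, so the resulting partition is $D$-wide.

For the optimal link in Lemma 8, the chain has value at most $(1+\gamma)^{6H+1}$ times the optimum, and this is at most $K$. The partition found is thus within a factor $(1+\gamma)^{6H+4}\le1+\epsilon/2$ of the scaled optimum. For Problem DPQ, test depth instead of width in Section IV-A and trace $\hat f^{uv}(D)$ directly. We have proved the main theorem.

***Theorem 1:*** For arbitrary non-increasing integer link costs and every admissible $\rho$, an $\epsilon$-cost optimal solution to Problem WPQ or Problem DPQ can be found deterministically in
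$$\frac{n}{\epsilon^{(4+\rho)/3}}\cdot\log^{O(1)}(2nD/\epsilon)$$
time. In particular, $\tilde O(n/\epsilon^2)$ time suffices unconditionally.

**Note** For $\rho=2$ we have $\kappa_0=Q$. Line 5 is then never executed, and no external convolution routine is used.

## V. Special Cost Functions and Other Topologies

### A. Discrete Cost Functions

Suppose that every link cost takes at most $q$ finite values. For this case, with $q<n/\epsilon$, the bound in [1, Section V-A] is $O(n^3/\epsilon^2)$.

Run REFINE with $\kappa_0=Q$; Lemmas 4 and 5 do not depend on $\kappa_0$. Scaling and trimming create no corners, so every $c_i$ in the chains of Lemma 7 has at most $q$ non-empty bands. The sum (9) is then at most $\tilde O(Q^{3/2}\sum_{r=1}^qr^{-1/2})=\tilde O(Q^{3/2}\sqrt q)$. The other lines take $\tilde O(Q^{3/2})$ time per link.

The center is now found directly. For each corner $x$ of $\hat c_{uv}$ and each corner $t$ of $\hat A_{uv}$, evaluate $\hat A_{uv}(t)+\hat c_{uv}(x)+\hat A_{vu}(D-x-t)$. This takes $\tilde O(\min\{q,1/\epsilon\}/\epsilon)\le\tilde O(\sqrt q/\epsilon^{3/2})$ time per link. For the best choice, trace the two sides at depths $t$ and $\min\{D-x-t,\lfloor D/2\rfloor\}$.

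***Theorem 2:*** If every link cost takes at most $q$ finite values, an $\epsilon$-cost optimal solution to Problem WPQ or Problem DPQ can be found deterministically in $\tilde O(n\sqrt q/\epsilon^{3/2})$ time.

### B. Series-Parallel Networks

Now let the $n$ links form a directed two-terminal series-parallel network, and require delay at most $D$ on every path from the source to the sink. This is the deadline version of the time-cost tradeoff problem studied in [10]. A binary decomposition tree can be found in linear time [22]. Optimal cost functions combine by $\oplus$ at a series node and by addition at a parallel node.

Split the decomposition tree into node-disjoint heavy paths and read each from the top. A series node whose light child has cost function $f$ contributes the pair $(\mathbf 0,f)$, and a parallel node contributes $(f,\mathbf 0)$. The final leaf, a link $l$, contributes $(\mathbf 0,c_l)$. The function $F_0$ of this chain is the cost function of the top node.

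Section IV-A applies with a longest-path computation as the feasibility test. Process the chains from the bottom up, in at most $H$ rounds, using the computed estimates for the light children. Their total length is $2n-1$. The induction and the tracing argument of Lemma 7 apply unchanged.

***Theorem 3:*** On a two-terminal series-parallel network with non-increasing integer link costs, an $\epsilon$-cost optimal partition can be found deterministically in $\tilde O(n/\epsilon^{(4+\rho)/3})$ time, for every admissible $\rho$.

## VI. Discussion

A strict many-to-many delay bound can be partitioned almost optimally in time nearly linear in the size of the tree, with no assumption on its height or on the convexity of the costs. The dependence on $n$ is optimal up to logarithmic factors.

Two questions remain. First, powers of $\log D$ multiply our main term, whereas $\log D$ appears only in a separate term in [1]. The older bound can therefore be smaller when the bit length of $D$ is polynomial in $n$. We do not know a near-linear algorithm whose number of passes is independent of $D$.

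Second, on a path, balanced merging with fast convolution gives $\tilde O(n/\epsilon^\rho)$. Our exponent $(4+\rho)/3$ is larger when $\rho<2$, because of the classes near $\kappa_0$. Whether $\rho$ itself can be reached on every tree is open.

## References

[1] D. H. Lorenz, A. Orda, and D. Raz, "Optimal partition of QoS requirements for many-to-many connections," in *Proc. IEEE INFOCOM*, 2003.

[2] D. H. Lorenz and A. Orda, "Optimal partition of QoS requirements on unicast paths and multicast trees," *IEEE/ACM Trans. Networking*, vol. 10, 2002.

[3] D. Raz and Y. Shavitt, "Optimal partition of QoS requirements with discrete cost functions," *IEEE J. Sel. Areas Commun.*, vol. 18, 2000.

[4] D. H. Lorenz, A. Orda, D. Raz, and Y. Shavitt, "Efficient QoS partition and routing of unicast and multicast," *IEEE/ACM Trans. Networking*, vol. 14, 2006.

[5] A. Orda and A. Sprintson, "A scalable approach to the partition of QoS requirements in unicast and multicast," *IEEE/ACM Trans. Networking*, vol. 13, 2005.

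[6] K. Bringmann, N. Fischer, and V. Nakos, "Robustifying sparse matrix multiplication," arXiv:2607.01427, 2026.

[7] T. M. Chan, "Approximation schemes for 0-1 knapsack," in *Proc. SOSA*, 2018.

[8] M. Henzinger, S. Neumann, H. Räcke, and S. Schmid, "Dynamic maintenance of monotone dynamic programs and applications," arXiv:2301.01744, 2023.

[9] Z. Gao, J. R. Birge, and V. Gupta, "Approximation schemes for multiperiod binary knapsack problems," arXiv:2104.00034, 2021.

[10] N. Halman, C.-L. Li, and D. Simchi-Levi, "Fully polynomial-time approximation schemes for time–cost tradeoff problems in series–parallel project networks," *Oper. Res. Lett.*, vol. 37, 2009.

[11] L. Chen, J. Lian, Y. Mao, and G. Zhang, "From convolution to knapsack approximation," arXiv:2611.22809, 2026.

[12] H. Zhou, "Bounded knapsack in truly subquadratic time," arXiv:2611.15792, 2026.

[13] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. Syst. Sci.*, vol. 26, 1983.

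[14] A. Backurs, P. Indyk, and L. Schmidt, "Better approximations for tree sparsity in nearly-linear time," in *Proc. SODA*, 2017.

[15] O. H. Ibarra and C. E. Kim, "Fast approximation algorithms for the knapsack and sum of subset problems," *J. ACM*, vol. 22, 1975.

[16] A. Aggarwal, M. Klawe, S. Moran, P. Shor, and R. Wilber, "Geometric applications of a matrix-searching algorithm," *Algorithmica*, vol. 2, 1987.

[17] I. Bárány and V. S. Grinberg, "On some combinatorial questions in finite-dimensional spaces," *Linear Algebra Appl.*, vol. 41, 1981.

[18] H. N. Gabow, "Scaling algorithms for network problems," *J. Comput. Syst. Sci.*, vol. 31, 1985.

[19] S. Chen, M. Song, and S. Sahni, "Two techniques for fast computation of constrained shortest paths," *IEEE/ACM Trans. Networking*, vol. 16, 2008.

[20] P. Raghavan, "Probabilistic construction of deterministic algorithms: Approximating packing integer programs," *J. Comput. Syst. Sci.*, vol. 37, 1988.

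[21] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[22] J. Valdes, R. E. Tarjan, and E. L. Lawler, "The recognition of series parallel digraphs," *SIAM J. Comput.*, vol. 11, 1982.
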